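\documentclass[10pt,a4paper]{article}

\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A Sharp $5/4$ Bound for Graphic $T$-Tours\\ on Simple $2$-Connected Subcubic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $T$-tour of a graph is a connected spanning multigraph, made of copies of its edges, whose odd-degree vertices form the set $T$. Closed spanning walks correspond to $T=\emptyset$, and spanning $s$-$t$ walks to $T=\{s,t\}$. We prove that a simple $2$-connected subcubic graph with $n$ vertices, $n_2$ of them of degree~$2$, has a $T$-tour with at most $(5n+n_2)/4-1$ edges for \emph{every} vertex set $T$ of even size. For $T\ne\emptyset$ we determine all cases of equality. Such a tour can be found in $O(n^2)$ time.

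Wigal, Yoo, and Yu proved this bound for $T=\emptyset$. Hwang proved it for $|T|=2$ apart from one case, which he left open and which our theorem settles. Our proof uses neither result. As an application we obtain a $5/4$-approximation for graphic $T$-tours on simple connected cubic graphs, relative to the standard LP relaxation.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the graphic \emph{$T$-tour problem}~\cite{SV14} consists of a connected unweighted graph $G$ on $n$ vertices and a set $T\subseteq V(G)$ of \emph{terminals}, with $|T|$ even. A \emph{$T$-tour} is a connected multigraph on $V(G)$, formed from copies of edges of $G$, in which exactly the terminals have odd degree. We seek one with the fewest edges, and denote this minimum by $\OPT(G,T)$. By Euler's theorem, $T=\emptyset$ gives graphic TSP and $T=\{s,t\}$ gives graphic $s$-$t$ path TSP. Our graphs are \emph{subcubic} (all degrees are at most~$3$), and $n_2(G)$ is the number of vertices of degree~$2$.

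\paragraph*{The Bounds of Wigal--Yoo--Yu and Hwang.}
Let $G$ be simple, $2$-connected, and subcubic. Confirming a conjecture of Dvo\v{r}\'ak, Kr\'al', and Mohar~\cite{DKM17}, Wigal, Yoo, and Yu (WYY)~\cite{WYY23} showed that
\[
  \OPT(G,\emptyset)\le\frac{5n+n_2(G)}{4}-1,
\]
and characterized equality. Hwang~\cite[Thm.~1]{Hwa26} applied their rooted theorem to an auxiliary graph and obtained the same bound for $T=\{s,t\}$, with one exception. If $s$ and $t$ are non-adjacent vertices of degree~$3$ and $n+n_2(G)\equiv2\pmod4$, his argument allows one more edge. He asked whether that edge is needed. He also showed that one edge can be saved when $s$ and $t$ are non-adjacent and both have degree~$2$.

\paragraph*{Our Result.}
The extra edge is never needed, and the bound holds for any number of terminals.

To describe the cases of equality, let $Y$ be a tree whose degrees are $1$ and $3$, with at least one \emph{inner} (degree-$3$) vertex. The \emph{doubled tree} $D(Y)$ consists of two copies of $Y$ with corresponding leaves identified. The two copies of an inner vertex are \emph{twins}. We call $(G,T)$ a \emph{mirror instance} if $G$ is a doubled tree and $T$ is a union of twin pairs, possibly empty. The smallest doubled tree is $K_{2,3}$. For $T=\emptyset$, doubled trees are known to attain the bound~\cite{DKM17,WYY23}.

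\begin{theorem}[Subcubic $T$-tours]\label{thm:main}
Let $G$ be a simple $2$-connected subcubic graph on $n$ vertices, and let $T\subseteq V(G)$ have even size. Then
\[
  \OPT(G,T)\le\frac{5n+n_2(G)}{4}-1 .
\]
Moreover:
\begin{enumerate}[leftmargin=2em,label=\textup{(\alph*)}]
\item If $T\ne\emptyset$, then equality holds exactly for mirror instances, and otherwise $\OPT(G,T)\le\frac{5n+n_2(G)}4-\frac32$.
\item If some terminal has degree~$2$, then $\OPT(G,T)\le\frac{5n+n_2(G)}4-2$.
\end{enumerate}
\end{theorem}

A tour meeting these bounds can be computed in $O(n^2)$ time (Corollary~\ref{cor:algo}). For two terminals, Theorem~\ref{thm:main} improves Hwang's theorem in three ways. It gives $\lfloor(5n+n_2(G))/4\rfloor-1$ for all pairs, which answers his question. It gives $\lfloor(5n+n_2(G))/4\rfloor-2$ as soon as one terminal has degree~$2$. It also gives this smaller value whenever $n+n_2(G)\equiv0\pmod4$, unless the terminals are twins in a doubled tree. For unrestricted $T$ we know of no earlier bound with coefficient $5/4$, even on cubic graphs.

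\paragraph*{Related Work.}
Seb\H{o} and Vygen~\cite{SV14} introduced $T$-tours and gave a $3/2$-approximation for the graphic problem without a degree bound. With general edge weights, Seb\H{o}~\cite{Seb13} obtained the ratio $8/5$ and Traub~\cite{Tra20} obtained $11/7$. Traub, Vygen, and Zenklusen~\cite{TVZ20} reduced path TSP to TSP with an arbitrarily small loss in the ratio. For closed walks, recent preprints give the ratio $89/64$ on all graphs~\cite{GST26} and $17/13$ on subcubic graphs~\cite{WY26}. These ratios compare a solution with the optimum or with an LP value, whereas Theorem~\ref{thm:main} bounds its length in terms of the degrees.

\paragraph*{Proof Idea.}
We give each $T$-join a \emph{gain}: each edge in the join counts $+1$, each edge outside it counts $-1$, and each independent cycle counts $-4$. The main inequality says that some $T$-join has gain at least $-2$. The $2$-edge-cuts of $G$ are arranged in \emph{rings}, and a $T$-join meets a ring in one of two complementary sets. By induction, the two choices have nonnegative average gain, apart from the cost of a cycle running around the ring. A terminal of degree~$2$ rules out that cycle. If there is no such terminal, we either reduce along a ring or delete an edge or short path to create one.

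Several ingredients come from earlier work. For $T=\emptyset$ the gain is a rescaling of the \emph{excess} of~\cite{DKM17}. Averaging over the two ways to cross a chain of blocks is an idea of WYY, and Lemma~\ref{lem:pair} is modelled on their inequality \cite[Thm.~2.4 (T4)]{WYY23}. Letting $T$ change during an induction is familiar from the ear arguments of~\cite{SV14}. Here that freedom makes the induction short, so we also obtain a short proof of the WYY bound.

The coefficient $5/4$ cannot be lowered~\cite{DKM17,Hwa26}. The additive constants cannot be lowered either, even for two terminals.

\begin{theorem}[Tightness of the additive constants]\label{thm:tight}
For every $n\ge10$ with $n\equiv2\pmod8$, some simple $2$-connected cubic graph $G$ on $n$ vertices has an edge $st$ with
\[
  \OPT(G,\{s,t\})=\frac{5n}{4}-\frac32 .
\]
An even cycle with two antipodal terminals attains the bound in Theorem~\ref{thm:main}(b).
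\end{theorem}

\paragraph*{An Integrality-Gap Bound.}
On cubic graphs the additive constants are good enough to pay for bridges. Let $\LP(G,T)$ be the value of the relaxation of~\cite{SV14}, recalled in Section~\ref{sec:prelim}.

\begin{theorem}[Cubic $T$-tours]\label{thm:gap}
Given a simple connected cubic graph $G$ on $n$ vertices and a set $T\subseteq V(G)$ of even size, one can find in $O(n^2)$ time a $T$-tour with at most $\frac54\LP(G,T)\le\frac54\OPT(G,T)$ edges.
\end{theorem}

For comparison, Hwang obtains the ratio $5/4+O(1/n)$ for two terminals in a simple $2$-connected cubic graph.

\section{Preliminaries}\label{sec:prelim}

Graphs are simple unless we call them multigraphs. We write $n(G)$ and $m(G)$ for the numbers of vertices and edges, or just $n$ and $m$. We use two standard facts. A connected bridgeless subcubic graph is a single vertex or is $2$-connected. A $3$-edge-connected cubic multigraph either consists of three parallel edges or is simple and $3$-connected.

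From now on, an \emph{instance} is a pair $(G,T)$ in which $G$ is simple, $2$-connected, and subcubic, and $T\subseteq V(G)$ has even size. For $J\subseteq E(G)$, let $\odd(J)$ be the set of odd-degree vertices of $(V(G),J)$. Let $c(J)$ be the number of components of this graph, including isolated vertices, and let $\nu(J)=|J|-n+c(J)$ be its cycle rank. We call $J$ a \emph{$T$-join} if $\odd(J)=T$. Thus a join has no repeated edges and need not be connected. Define its \emph{gain} and \emph{length} by
\[
  g_G(J):=|J|-|E(G)\setminus J|-4\nu(J),
  \qquad
  \len(J):=|J|+2\bigl(c(J)-1\bigr).
\]
These definitions apply to any $J\subseteq E(G)$, and always $g_G(J)\equiv m\pmod2$. Let $g(G,T)$ be the largest gain of a $T$-join.

\begin{lemma}\label{lem:tour}
Let $(G,T)$ be an instance. Every $J\subseteq E(G)$ satisfies
\begin{equation}\label{eq:len}
  \len(J)=2n-2-\frac{m+g_G(J)}2=\frac{5n+n_2(G)}4-2-\frac{g_G(J)}2 .
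\end{equation}
A $T$-join $J$ extends in linear time to a $T$-tour with $\len(J)$ edges, and
\[
  \OPT(G,T)=\frac{5n+n_2(G)}4-2-\frac{g(G,T)}2 .
\]
\end{lemma}

\begin{proof}
We have $\len(J)=2n-2-(|J|-2\nu(J))$ and $m+g_G(J)=2|J|-4\nu(J)$. Together with $2m=3n-n_2(G)$, this gives~\eqref{eq:len}. To extend a $T$-join $J$, choose $c(J)-1$ edges that connect its components and add each twice. Conversely, the edges of odd multiplicity in a $T$-tour form a $T$-join $J$. The tour uses at least $c(J)-1$ other edges, each at least twice, so it has at least $\len(J)$ edges.
\end{proof}

For a connected graph $G$, let $\delta(W)$ be the set of edges leaving $W\subseteq V(G)$. For a partition $\mathcal W$ of $V(G)$, let $\delta(\mathcal W)$ be the set of edges between different parts. The relaxation of~\cite{SV14} is
\begin{align*}
  \LP(G,T)=\min\ & x(E(G))\\
  \text{s.t.}\ & x(\delta(W))\ge2 &&\text{for }\emptyset\ne W\subsetneq V(G)\text{ with }|W\cap T|\text{ even},\\
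  & x(\delta(\mathcal W))\ge|\mathcal W|-1 &&\text{for every partition }\mathcal W\text{ of }V(G),\\
  & x\in\mathbb R_{\ge0}^{E(G)},
\end{align*}
where $x(F)=\sum_{e\in F}x_e$. The multiplicity vector of any $T$-tour is feasible, so $\LP(G,T)\le\OPT(G,T)$.

\section{The \texorpdfstring{$T$}{T}-Tour Theorem}\label{sec:main}

We first describe how joins decompose along $2$-edge-cuts and analyse mirror instances. We then define an explicit target $\gamma(G,T)$ and prove by induction that $g(G,T)\ge\gamma(G,T)$. The algorithm and the tight examples follow.

\subsection{Rings and Their States}

Let $(G,T)$ be an instance, and let $e$ be an edge in a $2$-edge-cut of $G$. The \emph{ring} of $e$ is the set $R$ consisting of $e$ and the bridges of $G-e$. Each of these bridges separates the ends of $e$ in $G-e$, because $G$ is bridgeless. We can therefore write $R=\{e_1,\dots,e_k\}$, with $k\ge2$, and list the components of $G-R$ cyclically as $B_1,\dots,B_k$, so that $e_i$ joins a vertex $y_i$ of $B_i$ to a vertex $x_{i+1}$ of $B_{i+1}$. We call $B_i$ a \emph{piece} and $x_i,y_i$ its \emph{ports}.

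The pieces are bridgeless, so every edge of $R$ has the same ring. A piece is either a single vertex of degree~$2$ in $G$, called \emph{trivial}, or a $2$-connected graph. In the latter case its ports are distinct and have degree~$2$ in the piece and degree~$3$ in $G$. The two edges at a degree-$2$ vertex $z$ of $G$ lie in a common ring, the \emph{ring at $z$}, of which $z$ is a trivial piece.

For $S\subseteq R$ and a piece $B$, put
\[
  T_B^S:=\bigl(T\sd\odd(S)\bigr)\cap V(B).
\]
We call $S$ a \emph{state} if all these sets have even size. Deciding whether $e_1\in S$ determines the rest of a state, and both decisions are consistent because $|T|$ is even. Hence there are exactly two states, $S$ and $R\setminus S$. For a nontrivial piece $B$ with ports $x,y$,
\begin{equation}\label{eq:flip}
  T_B^{R\setminus S}=T_B^S\sd\{x,y\}.
\end{equation}
The ring is \emph{even} if every piece contains an even number of terminals, and \emph{odd} otherwise. The states of an even ring are $\emptyset$ and $R$. Neither state of an odd ring equals $R$.

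\begin{lemma}[Ring accounting]\label{lem:ring}
The $T$-joins of $G$ are the sets $J=S\cup\bigcup_BJ_B$, where $S$ is a state of $R$ and $J_B$ is a $T_B^S$-join of the piece $B$. For such a set,
\[
  g_G(J)=2|S|-|R|+\sum_Bg_B(J_B)-4\varepsilon ,
\]
where $\varepsilon=1$ if $S=R$ and every $J_B$ connects the ports of $B$, and $\varepsilon=0$ otherwise. A trivial piece has gain $0$, and its ports count as connected.
\end{lemma}

\begin{proof}
The first statement follows from the definition of $T_B^S$. A cycle that uses an edge of $R$ uses all of $R$ and joins the ports of every piece. So if $\varepsilon=0$, all edges of $S$ are bridges of $J$. If $\varepsilon=1$, deleting one edge of $R$ lowers the cycle rank by one and turns the others into bridges. Thus $\nu(J)=\sum_B\nu(J_B)+\varepsilon$.
\end{proof}

\subsection{Mirror Instances}

A doubled tree $D(Y)$ is simple, $2$-connected, and subcubic, and has an even number of edges. Its vertices of degree~$2$ are the leaves of $Y$. In a mirror instance none of them is a terminal.

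\begin{lemma}\label{lem:mirror}
Let $(G,T)$ be a mirror instance.
\begin{enumerate}[leftmargin=2em,label=\textup{(\alph*)}]
\item $g(G,T)=-2$ and $\OPT(G,T)=m$.
\item $g(G,T\cup\{x,y\})\ge2$ for any two distinct vertices $x,y$ of degree~$2$.
\end{enumerate}
Mirror instances can be recognized, and joins meeting these bounds can be found, in linear time.
\end{lemma}

\begin{proof}
Let $G=D(Y)$ and $p=n(Y)$. Since $Y$ has $p/2+1$ leaves, $n=3p/2-1$ and $m=2p-2$. So \eqref{eq:len} becomes
\begin{equation}\label{eq:mirror-gain}
  \len(J)=m-1-g_G(J)/2 .
\end{equation}
For $F\subseteq E(Y)$, let $D(F)$ consist of both copies of each edge of $F$. Let $\lambda(F)$ count the components of $(V(Y),F)$ that contain no leaf of $Y$. Each such component gives two components of $(V(G),D(F))$, and each other component gives one. Therefore
\begin{equation}\label{eq:mirror-len}
  \len(D(F))=2|F|+2\bigl(p-|F|+\lambda(F)-1\bigr)=m+2\lambda(F).
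\end{equation}
Call $F$ \emph{feasible} if an inner vertex has odd degree in $F$ exactly when its copies lie in $T$. The two copies of an edge of $Y$ form a cut of $G$ with an even number of terminals on each side, so a $T$-join contains both or neither. Hence the $T$-joins are exactly the sets $D(F)$ with $F$ feasible.

For (a), it now suffices to find a feasible $F$ with $\lambda(F)=0$. Root $Y$ at a leaf and visit the inner vertices from the top down. At each, put one or both of the two downward edges into $F$, as its parity requires. Then $F$ joins every inner vertex to a leaf.

For (b), let $P$ be the $x$-$y$ path in $Y$. It has at least two edges. Direct all other edges away from $P$. Put into $F$ the edge leaving $P$ at each internal vertex of $P$, and continue outwards by the rule used in (a). The resulting set $F_0$ has $\lambda(F_0)=0$. Now walk along $P$ from $x$, and at each internal vertex add the next edge of $P$ if its parity is wrong. This yields a feasible set $F$.

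Let $P'$ be one of the two copies of $P$ in $G$. Then $J:=D(F)\sd E(P')$ is a $(T\cup\{x,y\})$-join. It consists of $D(F_0)$ and exactly one copy of each edge of $P$. The components of $D(F_0)$ correspond bijectively to those of $F_0$, and $Y$ is a tree. So adding these copies one at a time merges two components at each step, which lowers the length by one. By \eqref{eq:mirror-len}, $\len(J)=m-|E(P)|\le m-2$, and \eqref{eq:mirror-gain} gives $g_G(J)\ge2$.

Both constructions take linear time. For recognition, check that deleting the degree-$2$ vertices leaves two components $A',A''$, and that $G-V(A')$ and $G-V(A'')$ are trees whose leaves are these degree-$2$ vertices. Root both trees at the same leaf. An isomorphism that fixes the leaves maps parents to parents, so it is unique if it exists, and one bottom-up pass finds it. Finally check that it maps $T\cap V(A')$ onto $T\cap V(A'')$.
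\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $(G,T)$ have an even ring with exactly two pieces $B_1,B_2$, both nontrivial. Let $G_i$ arise from $G$ by contracting $B_{3-i}$ to a vertex $z_i$, and put $T_i:=T\cap V(B_i)$. Then each $(G_i,T_i)$ is an instance. If both are mirror instances, so is $(G,T)$.
\end{lemma}

\begin{proof}
The graph $G_i$ is $B_i$ with a two-edge path added between its distinct ports, so it is simple, $2$-connected, and subcubic. Suppose that both pairs are mirror instances, with $G_i=D(Y_i)$. Then $z_i$ is a leaf of $Y_i$, and the ports of $B_i$ are the two copies of its neighbour $v_i$ in $Y_i$. Join $Y_1-z_1$ and $Y_2-z_2$ by the edge $v_1v_2$ to form a tree $Y$. After exchanging the two copies of $Y_2$ if necessary, we have $G=D(Y)$, with the same twin pairs as before.
\end{proof}

\subsection{The Target Gain}

For an instance $(G,T)$, define $\gamma_0(G,T)$ by the first line that applies:
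\[
\gamma_0(G,T):=
\begin{cases}
 \phantom{-}2 & \text{if $(G,T\setminus\{x,y\})$ is a mirror instance for some distinct $x,y\in T$ of degree $2$,}\\
 \phantom{-}1 & \text{if $T$ consists of two vertices of degree $2$ whose rings are different,}\\
 \phantom{-}0 & \text{if $T$ contains a vertex of degree $2$,}\\
 -2 & \text{if $(G,T)$ is a mirror instance, or if $G$ is cubic and $T=\emptyset$,}\\
 -1 & \text{otherwise.}
\end{cases}
\]
Let $\gamma(G,T)$ be whichever of $\gamma_0(G,T)$ and $\gamma_0(G,T)+1$ has the parity of $m(G)$. For a single vertex put $\gamma:=0$. The second line plays the role of \cite[Thm.~2.4 (T1)]{WYY23}. Note that $\gamma\ge0$ whenever some terminal has degree~$2$.

\begin{lemma}\label{lem:pair}
Let $(G,T)$ be an instance, and let $x,y$ be distinct vertices of degree~$2$. Then
\[
  \gamma(G,T)+\gamma(G,T\sd\{x,y\})\ge0 .
\]
\end{lemma}

\begin{proof}
This is clear if both terminal sets contain a vertex of degree~$2$. By symmetry, assume that $T$ contains none, so the other set is $T\cup\{x,y\}$. If $(G,T)$ is a mirror instance, the terms are $-2$ and $2$. Otherwise they are at least $-1$ and $0$, since $G$ is not cubic. They have the same parity, so their sum is even and hence nonnegative.
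\end{proof}

The \emph{value} of a state $S$ of a ring $R$ is
\[
  \val(S):=2|S|-|R|+\sum_B\gamma(B,T_B^S).
\]
By \eqref{eq:flip} and Lemma~\ref{lem:pair},
\begin{equation}\label{eq:average}
  \val(S)+\val(R\setminus S)=\sum_B\Bigl(\gamma(B,T_B^S)+\gamma(B,T_B^{R\setminus S})\Bigr)\ge0 ,
\end{equation}
and each term of the sum is nonnegative.

\subsection{Proof of the Main Bound}

\begin{theorem}\label{thm:gain}
Every instance satisfies $g(G,T)\ge\gamma(G,T)$.
\end{theorem}

\begin{proof}
We use induction on $m(G)$. By parity, it suffices to find a $T$-join of gain at least $\gamma_0(G,T)$. Applying the induction hypothesis to the nontrivial pieces in Lemma~\ref{lem:ring} gives the following fact, for $(G,T)$ and for all smaller instances.
\begin{itemize}[leftmargin=2.5em]
\item[$(*)$] A state $S$ of a ring $R$ extends to a join of gain at least $\val(S)$ if $S\ne R$, and at least $\val(S)-4$ if $S=R$.
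\end{itemize}
In particular, by \eqref{eq:average}, an odd ring yields a join of nonnegative gain.

Lemma~\ref{lem:mirror} handles mirror instances and instances with $\gamma_0=2$, so we exclude these. Three cases remain.

\smallskip
\noindent\emph{A terminal of degree $2$ (Case~A).}
Let $a$ be such a terminal and $R$ the ring at $a$. This ring is odd, so $g(G,T)\ge0$. We must reach gain $1$ when $T=\{a,b\}$, the vertex $b$ has degree~$2$, and the ring at $b$ is not $R$. The argument parallels \cite[Lemma~3.2]{WYY23}.

The vertex $b$ lies in a nontrivial piece $B$ of $R$. It differs from the ports $x,y$ of $B$, which have degree~$3$ in $G$. The two states of $R$ give $B$ the terminal sets $\{b,x\}$ and $\{b,y\}$, and both have $\gamma\ge0$. If one has $\gamma\ge1$, then the sum in \eqref{eq:average} is positive, and $(*)$ gives a join of gain at least~$1$.

Otherwise $b,x,y$ are trivial pieces of a single ring $R'$ of $B$. They divide $R'$ into three nonempty arcs $R_{bx},R_{xy},R_{yb}$, named by their ends. The set $S_x:=R'\setminus R_{bx}$ is a state for $(B,\{b,x\})$, and $S_y:=R'\setminus R_{yb}$ is a state for $(B,\{b,y\})$. Consider the contributions to $\val(S_x)+\val(S_y)$.
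\begin{itemize}[leftmargin=2em,itemsep=0pt]
\item An edge of $R_{xy}$ contributes $2$, and any other edge of $R'$ contributes $0$.
\item A nontrivial piece on $R_{xy}$ has its ports as terminals in both states, so it contributes at least $0$.
\item Any other nontrivial piece has its ports as terminals in one state and no terminals in the other. It contributes at least $0$ by Lemma~\ref{lem:pair}.
\end{itemize}
Thus $\val(S_x)+\val(S_y)\ge2$. Neither state equals $R'$, so by $(*)$ there are corresponding joins of $B$ with gains at least these values. Substitute the values for $\gamma(B,\{b,x\})$ and $\gamma(B,\{b,y\})$ in the values of the two states of $R$. By Lemma~\ref{lem:ring}, this gives two lower bounds on $g(G,T)$. Their sum is at least $2$, so $g(G,T)\ge1$.

\smallskip
From now on no terminal has degree~$2$, so gain $-1$ is always enough. Call a ring \emph{essential} if it has at least three pieces, or if it has two pieces and both are nontrivial.

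\smallskip
\noindent\emph{An essential ring (Case~B).}
Let $R$ be an essential ring. We may assume that it is even. By $(*)$ we are done if $\val(\emptyset)\ge-1$ or $\val(R)\ge3$. Otherwise \eqref{eq:average} forces
\[
  \val(\emptyset)=-2,\qquad \val(R)=2,
\]
and every term of the sum in \eqref{eq:average} is zero.

Suppose first that $\gamma(B,T_B^R)<0$ for some piece $B$. Then the edges of $R$ and the other pieces contribute at least $3$ to $\val(R)$. Also $B$ is nontrivial, and a port $x$ of $B$ is not in $T_B^R$, because $x$ has degree~$2$ in $B$. Consider the ring at $x$ in the instance $(B,T_B^R)$. One of its states, $S_0$, contains neither edge of $B$ at $x$. Let $S_1$ be the other state.

Extend each $S_j$ to a join of $B$ by $(*)$, and then to a $T$-join $J_j\supseteq R$ of $G$ by induction on the other pieces. With $S_0$, the port $x$ is isolated in the join of $B$, so $\varepsilon=0$ for both rings in Lemma~\ref{lem:ring}. With $S_1$ we lose at most $4$ for each ring. Hence
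\[
  g_G(J_0)\ge3+\val(S_0),\qquad g_G(J_1)\ge3+\val(S_1)-8 .
\]
By \eqref{eq:average} the right-hand sides sum to at least $-2$, so one of them is at least $-1$.

Suppose instead that $\gamma(B,T_B^R)\ge0$ for all pieces. Since $\val(R)=2$, we get $|R|=2$ and $\gamma(B,T_B^R)=0$ for both pieces. Then also $\gamma(B,T_B^\emptyset)=0$ for both. The two pieces $B_1,B_2$ are nontrivial because $R$ is essential. By Lemma~\ref{lem:glue}, and in its notation, we may assume that $(G_1,T_1)$ is not a mirror instance. The graph $G_1$ is smaller than $G$ and is not cubic, so it has a $T_1$-join $J'$ of gain at least $-1$.

Regard $R$ also as the ring at $z_1$ in $G_1$. Then $S:=J'\cap R$ is $\emptyset$ or $R$. Add to $J'$ a $T_{B_2}^S$-join of $B_2$ with nonnegative gain, which exists by induction. The result is a $T$-join of $G$. Its $\varepsilon$ in Lemma~\ref{lem:ring} is at most that of $J'$ in $G_1$, so its gain is at least $-1$.

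\smallskip
\noindent\emph{No essential ring (Case~C).}
Now every $2$-edge-cut consists of the two edges at a vertex of degree~$2$, and no two such vertices are adjacent. So $G$ arises from a $3$-edge-connected cubic multigraph $H$ by subdividing some edges once, and $T\subseteq V(H)$. Put $h:=n(H)$. If $h\ge4$, then $H$ is simple and $3$-connected. We take the first of the following subcases that applies.

\smallskip
\emph{(C1) A terminal $t$ is incident with an unsubdivided edge $e$.}
The graph $G-e$ is $2$-connected, and $t$ has degree~$2$ in it. By induction it has a $T$-join of nonnegative gain. In $G$ this join has gain at least $-1$.

\smallskip
\emph{(C2) $T=V(H)$.}
Every edge of $H$ is subdivided. Also $h\ge4$, since $h=2$ gives a mirror instance on $K_{2,3}$. The set $E(G)$ is a $T$-join of gain $3h-4(h/2+1)=h-4\ge0$.

\smallskip
\emph{(C3) $\emptyset\ne T\ne V(H)$.}
Then $h\ge4$, and $H$ has an edge $tu$ with $t\in T$ and $u\notin T$. Let $a,b$ be the other neighbours of $t$ in $H$. All three edges at $t$ are subdivided. Let $w$ be the vertex subdividing $tu$, and let $P$ be the four-edge $a$-$b$ path of $G$ that corresponds to $atb$.

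Form $G'$ by deleting $w$ and replacing $P$ with the two-edge path $atb$. This graph is a subdivision of $H-tu$, so it is simple and $2$-connected. The set $T':=T\sd\{t,u\}$ contains $u$, which has degree~$2$ in $G'$. By induction there is a $T'$-join $J'$ with $g_{G'}(J')\ge0$. As $t\notin T'$, it contains both edges of $atb$ or neither. Obtain a $T$-join $J$ of $G$ by adding $tw$ and $wu$, and by replacing $atb$ with $P$ if $J'$ contains it.

If $J'$ contains $atb$, we have added four used edges and raised the cycle rank by at most one. If not, we have added two used and two unused edges, and the cycle rank is unchanged because $t$ has degree~$1$ in $J$. Either way, $g_G(J)\ge g_{G'}(J')\ge0$.

\smallskip
\emph{(C4) $T=\emptyset$.}
If $h=2$, then $G$ is $K_4$ minus an edge, since $G$ is simple and is not $K_{2,3}$. Its $4$-cycle has gain $-1$.

Let $h\ge4$. Choose an edge $ab$ of $H$, subdivided if possible, and let $Q$ be the corresponding path in $G$. Delete the edges of $Q$ and its internal vertex, if any. The resulting graph $G'$ is a subdivision of $H-ab$ and is $2$-connected. In it, $a$ and $b$ are non-adjacent and have degree~$2$. Moreover $G'-\{a,b\}$ is connected, because $H-\{a,b\}$ is connected and contains a neighbour of every subdividing vertex of $G'$. Two non-adjacent trivial pieces of one ring would separate $G'$, so the rings at $a$ and $b$ are different.

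By induction, $G'$ has an $\{a,b\}$-join of gain at least $1$. Adding $E(Q)$ gives an $\emptyset$-join of $G$ with gain at least $1+|E(Q)|-4$. This is $-1$ if $G$ is not cubic and $-2$ if it is, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:gain}, $g(G,T)\ge-2$ for every instance. If $T\ne\emptyset$ and the instance is not a mirror instance, then $g(G,T)\ge-1$. If a terminal has degree~$2$, then $g(G,T)\ge0$. Mirror instances have $g(G,T)=-2$ by Lemma~\ref{lem:mirror}(a). Lemma~\ref{lem:tour} turns these four statements into the theorem.
\end{proof}

\subsection{Algorithmic Form}

The proof makes its choices using $\gamma$ and never needs the optimum $g$. To implement it we use one external result: in linear time one can decide whether a $2$-edge-connected multigraph is $3$-edge-connected, and find a $2$-edge-cut if it is not~\cite{MNS17}.

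\begin{corollary}[Algorithmic form]\label{cor:algo}
Given an instance $(G,T)$, one can find in $O(n^2)$ time a $T$-tour with at most
\[
  \frac{5n+n_2(G)}4-2-\frac{\gamma(G,T)}2
\]
edges. In particular, this tour meets the bounds of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:tour}, it suffices to construct the join in Theorem~\ref{thm:gain}. The ring of a given edge is found by one search for bridges. With Lemma~\ref{lem:mirror}, this shows that $\gamma$ is computable in linear time. So are the values of both states of a ring, since its pieces are disjoint.

We can also find an essential ring in linear time, if one exists. If two vertices of degree~$2$ are adjacent, their ring is essential. Otherwise suppress all vertices of degree~$2$ and test the resulting multigraph for $3$-edge-connectivity. A $2$-edge-cut gives an essential ring of $G$, and if there is none, then $G$ has no essential ring.

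Each case of the proof examines at most two rings and compares a bounded number of explicit lower bounds. We choose an alternative with a sufficient bound \emph{before} recursing, and construct only that alternative. In the last part of Case~B we solve $G_1$ first, and its solution determines the one terminal set needed for $B_2$.

Thus a call on $m$ edges does at most $Cm$ work, for a constant $C$, besides recursive calls on graphs with $m_i\le m-1$ edges, where $\sum_im_i\le m$. By induction its total time is at most $Cm+C\sum_im_i^2\le Cm+Cm(m-1)=Cm^2$. Finally, $m\le3n/2$.
\end{proof}

\subsection{Tightness of the Additive Constants}

Like the cubic examples for closed walks in~\cite{DKM17}, our examples are built recursively from copies of $K_4$ minus an edge.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
In an even cycle with antipodal terminals, both joins have gain $0$. This proves the last statement.

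For the first, call a $2$-connected subcubic graph $L$ a \emph{link} if it has exactly two vertices $x,y$ of degree~$2$ and
\[
  g(L,\emptyset)\le-1,\qquad g(L,\{x,y\})\le1 .
\]
Let $L_0$ be $K_4$ minus an edge. Its $\emptyset$-joins have gains $-5$, $-3$, and $-1$, and its $\{x,y\}$-joins are paths of gain $\pm1$. So $L_0$ is a link. Below we use Lemma~\ref{lem:ring} together with the fact that a join with exactly two terminals connects them.

Given a link $L_j$, take a disjoint copy of $L_0$ and new vertices $s,t$. In each of the two links, join one degree-$2$ vertex to $s$ and the other to $t$. Call the result $\Theta_j$. The four new edges form a ring. An $\emptyset$-join avoiding the ring has gain at most $-4-1-1=-6$. An $\emptyset$-join containing it has gain at most $4+1+1-4=2$. An $\{s,t\}$-join has gain at most $0+1-1=0$.

Obtain $L_{j+1}$ from $\Theta_j$ by adding a path $sxyt$ with new vertices $x,y$. Its three edges form a ring. With no terminals, the two states give gains at most $-3+2=-1$ and $3+0-4=-1$. With terminals $x,y$, they give gains at most $-1+2=1$ and $1+0=1$. Hence $L_{j+1}$ is a link, and $n(L_j)=8j+4$ for all $j\ge0$.

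The graph $G:=\Theta_j+st$ is simple, $2$-connected, and cubic, with $n=8j+10$. An $\{s,t\}$-join that avoids $st$ has gain at most $0-1=-1$. Any other consists of $st$ and an $\emptyset$-join of $\Theta_j$. If that join avoids the four-edge ring, the total gain is at most $-6+1$. If it contains the ring, it already connects $s$ to $t$, and the total gain is at most $2+1-4=-1$. So $g(G,\{s,t\})\le-1$, and Lemma~\ref{lem:tour} gives $\OPT(G,\{s,t\})\ge5n/4-3/2$. Theorem~\ref{thm:main}(a) gives equality.
\end{proof}

\section{The Integrality Gap on Connected Cubic Graphs}\label{sec:gap}

We apply Corollary~\ref{cor:algo} separately to the parts of the graph between bridges. The description of equality matters here: mirror instances have the worst additive constant, but the LP is exact on them.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $x$ be an optimal LP solution; it is used only in the analysis. Suppose first that $G$ is $2$-connected. If $T=\emptyset$, the singleton cut constraints give $x(E(G))\ge n$, and our tour has at most $5n/4-1$ edges. If $T\ne\emptyset$, the partition into singletons gives $x(E(G))\ge n-1$. A cubic graph is not a doubled tree, so our tour has at most $5n/4-3/2<\frac54(n-1)$ edges.

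Now suppose that deleting all bridges leaves $N\ge2$ components, so there are $N-1$ bridges. For a bridge $e$, put $\mu_e=1$ if each side contains an odd number of terminals, and $\mu_e=2$ otherwise. The LP constraints give $x_e\ge\mu_e$.

Let $B$ be one of the $N$ components, and let $d_B\ge1$ be the number of bridges incident with it. For $v\in V(B)$, let $U_v$ be the vertex set of the component of $G-E(B)$ that contains $v$. These sets partition $V(G)$. Put
\[
  T_B:=\{v\in V(B):|U_v\cap T|\text{ is odd}\}.
\]
Replacing each $v$ by $U_v$ turns every constraint of $\LP(B,T_B)$ into a constraint of $\LP(G,T)$. Hence the restriction of $x$ to $B$ is feasible for $\LP(B,T_B)$. Compute a $T_B$-tour of $B$ by Corollary~\ref{cor:algo}, taking the empty tour if $B$ is a single vertex. Let $w_B$ be its number of edges. These tours, together with $\mu_e$ copies of each bridge $e$, form a $T$-tour of $G$, and the total time is $O(n^2)$.

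We claim that
\begin{equation}\label{eq:component}
  w_B\le\frac54\,x(E(B))+\frac{d_B-1}4 .
\end{equation}
This is clear for a single vertex. If $(B,T_B)$ is a mirror instance, then $E(B)$ is partitioned into $2$-edge-cuts with an even number of terminals on each side. So $x(E(B))\ge m(B)=w_B$, using Lemma~\ref{lem:mirror}(a). In the remaining case $n_2(B)=d_B\ge1$, so $\gamma(B,T_B)\ge-1$ and
\[
  w_B\le\frac{5n(B)+d_B}4-\frac32=\frac54\bigl(n(B)-1\bigr)+\frac{d_B-1}4 .
\]
Since $x(E(B))\ge n(B)-1$, this proves~\eqref{eq:component}.

Finally, $\sum_B(d_B-1)=N-2\le\sum_e\mu_e$. The whole tour therefore has at most
\[
  \sum_Bw_B+\sum_e\mu_e\le\frac54\sum_Bx(E(B))+\frac54\sum_e\mu_e\le\frac54\,x(E(G))
\]
edges.
\end{proof}

\section{Consequences and Open Problems}\label{sec:discussion}

On simple $2$-connected subcubic graphs, the bound $(5n+n_2(G))/4-1$ survives any prescription of degree parities. On simple $2$-connected cubic graphs, every nonempty terminal set of even size admits a tour with at most $5n/4-3/2$ edges, and this is attained for infinitely many $n$. The path Held--Karp LP has value at least $n-1$ \cite[Lemma~4]{Hwa26}, so its gap is strictly below $5/4$ on each such cubic graph. This does not narrow Hwang's asymptotic window $[9/8,5/4]$ for $3$-edge-connected cubic graphs, and we do not know whether the factor in Theorem~\ref{thm:gap} is best possible.

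\paragraph*{Higher Connectivity.}
All our tight families have $2$-edge-cuts. It would be interesting to know the best coefficient for $T$-tours in $3$-connected cubic graphs, and whether it is again the same for arbitrary $T$ as for $T=\emptyset$.

\end{document}
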